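# INFINITELY MANY BOUNDARY ARCS IN MULTIOBJECTIVE VARIATIONAL PROBLEMS INVOLVING SECOND ORDER DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A multiobjective variational problem of second order is considered, under the strict Legendre condition and with independent position constraints that are inactive at the end points. A problem with strictly convex quadratic objectives and two linear constraints is constructed in which every efficient solution has infinitely many boundary arcs and every multiplier has infinitely many atoms. Both properties persist under small smooth perturbations of the integrands and constraints. The example rests on a general junction theorem for two constraints that meet at an obtuse angle with strict complementarity. As an application, Wolfe type strong duality is shown to fail even when finitely many atoms are admitted in the multiplier. For analytic data two constraints are the least possible, since one constraint is shown to give only finitely many junction times.

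AMS Mathematics Subject Classification: Primary 49K15, Secondary 49N15, 49N60, 90C29.

*Key words and phrases:* Multiobjective variational problem; efficiency; state constraint; boundary arc; chattering; Wolfe duality.

## 1. Introduction

A constrained problem in the calculus of variations is usually solved by cutting the interval into finitely many pieces, on each of which a fixed set of constraints is active. Duality theory for such problems, which goes back to Mond and Hanson [12], reflects this practice by using piecewise smooth multipliers. In [9] Husain, Ahmed and Mattoo treated several objectives depending on $x,\dot x,\ddot x$. They stated Fritz John conditions, Karush-Kuhn-Tucker conditions and strong duality with piecewise smooth multipliers.

For constraints on the position alone, it has been known since Dubovitskii and Milyutin [5] that the multiplier is a measure and may have atoms; see also [4, 7]. The most one can hope to retain from [9] for these constraints is therefore a piecewise smooth multiplier together with finitely many atoms.

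What is known about this depends on the order of the problem. For convex problems with independent first order constraints, Hager [6] proved Lipschitz regularity, which excludes interior atoms. Jacobson, Lele and Speyer [10] found an obstruction to ordinary junctions at odd orders greater than one. Subsequently Robbins [13] gave a third order example in which a boundary arc is preceded by infinitely many isolated contacts; see also Milyutin [11]. At order two, Hermant [8] showed that boundary arcs of a single constraint are stable under strict complementarity. Bonnans and Hermant [3] treated several constraints, with finiteness of the set of junction times as an assumption. Infinitely many oscillations do occur in the problem of Berkovitz and Pollard [1], which combines $\int\ddot x^2$ with the nonsmooth term $\int|x|$. We know of no earlier example of order two with infinitely many junction times, analytic data, the strict Legendre condition and independent constraints.

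In this paper we show that at order two, the order studied in [9], the answer depends on the number of constraints. We assume the strict Legendre condition and independent position constraints that are inactive at the end points.

* Suppose an efficient solution enters an edge where two constraints meet at an obtuse angle, and both multiplier densities are positive there. Then it either arrives directly from the interior or alternates infinitely often between the two faces (Theorem 1).
* The second case occurs for every efficient solution of a quadratic problem with two linear constraints, and of all nearby smooth problems (Theorem 2). Infinitely many of the contacts are intervals of positive length, unlike those in [13]. In the quadratic problem, equality of the primal and Wolfe dual objectives needs infinitely many atoms (Theorem 3).
* With analytic data and one constraint, there are only finitely many junction times (Theorem 4).

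Two of our tools are familiar. Inequality (6) is a form of the positivity property of a clamped beam. Lemma 3 uses the local energy method, applied to fourth order problems by Bernis [2], together with De Giorgi's iteration.

## 2. Contact sets and junction times

Let $I=[a,b]$. Let $X$ be the space of $C^1$ arcs $x:I\to R^n$ with $\dot x$ Lipschitz and
$$x(a)=x(b)=0,\qquad \dot x(a)=\dot x(b)=0 .$$
The proofs apply unchanged if $\ddot x$ is required to be piecewise continuous. The symbol $D$ denotes the distributional derivative, and functions of bounded variation are taken right continuous. The letters $c,C$ denote positive constants that may change from line to line.

Given $g:I\times R^n\to R^m$ and an arc with $g(t,x(t))\le0$, put $w_j(t)=-g^j(t,x(t))\ge0$.

**Definition 1 (Contact set).** The $j$-th contact set is $K_j=\{t:w_j(t)=0\}$. A *gap* of $K_j$ is an open interval that is disjoint from $K_j$ and has both ends in $K_j$.

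**Definition 2 (Boundary arc, junction time).** A boundary arc is a component of some $K_j$ of positive length. A junction time is a boundary point of some $K_j$.

## 3. Variational problem and optimality conditions

We consider the problem of [9] with position constraints:

$$\text{(VP)}\qquad \text{Minimize }\big(\Phi^1(x),\dots,\Phi^p(x)\big),\qquad \Phi^i(x)=\int_I f^i(t,x,\dot x,\ddot x)\,dt,$$
$$\text{subject to } x\in X,\qquad g(t,x(t))\le0,\quad t\in I .$$

The data are $C^\infty$, and the following hypotheses are in force throughout.

(A₁) Each matrix $f^i_{\ddot x\ddot x}$ is positive definite everywhere.

(A₂) All components of $g(a,0)$ and $g(b,0)$ are negative. At each $(t,x)$, the gradients $g^j_x$ of the vanishing constraints are linearly independent.

**Definition 3 (Efficient solution).** A feasible $x$ is efficient if no feasible $\tilde x$ has $\Phi^i(\tilde x)\le\Phi^i(x)$ for all $i$ with at least one strict inequality.

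The first lemma is standard. We include the proof because its formulas are needed later.

**Lemma 1 (Optimality conditions).** *Let $x$ be efficient. There are $\lambda\ge0$ with $\sum\lambda_i=1$ and finite measures $\mu_j\ge0$ carried by $K_j$ such that $F=\lambda^Tf$ satisfies*
$$F_x-DF_{\dot x}+D^2F_{\ddot x}+g_x^T\mu=0\quad\text{in }(a,b).\tag{1}$$
*Moreover $\ddot x$ is Lipschitz and $x^{(3)}$ has bounded variation. With $\xi=(x,\dot x,\ddot x,x^{(3)})$ and $H=F_{\ddot x\ddot x}$,*
$$D^4x=G(t,\xi)\,dt-H^{-1}g_x^T\mu,\tag{2}$$
$$D^4w=P\mu-d\,dt,\qquad P=g_xH^{-1}g_x^T,\qquad d(t)=\Delta(t,\xi(t)).\tag{3}$$
*The functions $G,\Delta$ are smooth, and analytic if the data are. The matrix $P(t)$ is symmetric and Lipschitz.*

*Proof.* No $v\in C_c^\infty((a,b),R^n)$ can make all the derivatives $(\Phi^i)'(x)v$ negative and satisfy $g^j_xv<0$ on $K_j$ for all $j$. Otherwise $x+sv$ would be feasible and better for small $s>0$. Separation in $R^p\times\prod_jC(K_j)$ gives $(\lambda,\mu)\ge0$, not zero, satisfying (1). By (A₂) and a partition of unity, some $v$ has $g^j_xv<0$ on $K_j$ for all $j$. Hence $\lambda\ne0$, and we normalize it.

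By (1), $Z=DF_{\ddot x}-F_{\dot x}$ has bounded variation, so $F_{\ddot x}$ is Lipschitz along $x$. Since $F$ is uniformly convex in $\ddot x$ on bounded sets, $\ddot x$ is Lipschitz. Thus
$$Z=Hx^{(3)}+S,\qquad S=F_{\ddot xt}+F_{\ddot xx}\dot x+F_{\ddot x\dot x}\ddot x-F_{\dot x},\tag{4}$$
with $H,S$ Lipschitz along $x$, and $x^{(3)}$ has bounded variation. Differentiating (4) gives (2) with $G=-H^{-1}(F_x+\dot Hx^{(3)}+\dot S)$.

The chain rule gives (3) with $\Delta=g_xG+B$. Here each term of $B$ is a partial derivative of $g$ of order two, three or four, multiplied by a monomial in $\dot x,\ddot x,x^{(3)}$. □

Since $w_j\ge0$ and $K_j\subset(a,b)$, we have $w_j=\dot w_j=0$ and $\ddot w_j\ge0$ on $K_j$. Taylor's formula also gives the following fact.

(Z) If $K_j$ accumulates at $t$ from one side, then $\ddot w_j(t)=0$ and the limit of $w_j^{(3)}$ from that side is zero.

**Lemma 2.** (i) *If $(\alpha,\beta)$ is a gap of $K_j$ and $q$ is a polynomial, then*
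$$\int_{(\alpha,\beta)}q\,D^4w_j=\big[q\,w_j^{(3)}-\dot q\,\ddot w_j\big]_{\alpha+}^{\beta-}+\int_\alpha^\beta q^{(4)}w_j\,dt.\tag{5}$$
*In particular,*
$$\int_{(\alpha,\beta)}(t-\alpha)^2(\beta-t)^2\,D^4w_j>0.\tag{6}$$

(ii) *Suppose that on $[\alpha,\beta]$ only constraints $1,2$ can be active and that their gradients are independent. Retain only these indices in (3), and put $Q=P^{-1}$ and $\sigma=Qd-\dot Qw^{(3)}$. If $v=\zeta w$ with $\zeta$ a smooth scalar function, then*
$$\int_\alpha^\beta\big(\ddot v^TQ\ddot w+\dot v^T\dot Q\ddot w+v^T\sigma\big)dt=\big[\dot v^TQ\ddot w-v^TQw^{(3)}\big]_{\alpha+}^{\beta-}.\tag{7}$$

*Proof.* Four integrations by parts give (5), and the integral in (6) equals $24\int_\alpha^\beta w_j\,dt$. For (ii), note that $0=v^T\mu=v^TQ\,D^4w+v^TQd\,dt$, and integrate by parts twice. □

In the situation of Lemma 2(ii) we write
$$E(\alpha,\beta)=\int_\alpha^\beta\big(|\ddot w|^2+w_1+w_2\big)dt .$$

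**Lemma 3.** *In the situation of Lemma 2(ii) on $[t_0-2\rho,t_0+2\rho]$, with $\rho\le1$, suppose that the eigenvalues of $Q$ lie in $[1/L,L]$, that $|\dot Q|\le L$, and that $\sigma_1,\sigma_2\ge1/L$ almost everywhere. There is $E_0>0$, depending only on $L$, such that*
$$E(t_0-2\rho,t_0+2\rho)\le E_0\rho^5\quad\Longrightarrow\quad w=0\ \text{ on }[t_0-\rho,t_0+\rho].$$

*Proof.* Passing to $\rho^{-4}w(t_0+\rho t)$ preserves (7) and the bounds, so let $t_0=0$ and $\rho=1$. Write $E(r)=E(-r,r)$ and assume $E(2)\le1$.

For $1\le r-h<r\le2$, take a cutoff $0\le\eta\le1$ supported in $(-r,r)$ and equal to $1$ on $[-r+h,r-h]$, with $|\dot\eta|\le C/h$ and $|\ddot\eta|\le C/h^2$. All integrals below are over $(-r,r)$. Identity (7) with $\zeta=\eta^4$ and Young's inequality give
$$\int\eta^4\big(|\ddot w|^2+w_1+w_2\big)\le Ch^{-2}\int\eta^2|\dot w|^2+Ch^{-4}\int|w|^2 .$$
An integration by parts gives
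$$\int\eta^2|\dot w|^2\le2\int\eta^2|w||\ddot w|+Ch^{-2}\int|w|^2 .$$
Substituting this and absorbing the term in $\ddot w$, we get $E(r-h)\le Ch^{-4}\int|w|^2$.

On $(-r,r)$ we have $\sup|w|\le C(\|w\|_{L^1}+\|\ddot w\|_{L^2})\le CE(r)^{1/2}$. Hence
$$E(r-h)\le C_0h^{-4}E(r)^{3/2},$$
where $C_0$ depends only on $L$. If $4096\,C_0E(2)^{1/2}\le1$, induction gives $E(1+2^{-k})\le256^{-k}E(2)$ for all $k$. Thus $E(1)=0$. □

## 4. Junction conditions for two constraints

**Theorem 1 (Entry into an obtuse edge).** *Let $x$ be efficient for (VP), with multipliers as in Lemma 1. Assume that*

(H₁) *$[\tau,\tau']$ is a component of $K_1\cap K_2$ with $\tau<\tau'$, and no other constraint is active at $\tau$;*

(H₂) *the densities of $\mu_1,\mu_2$ have positive limits as $t\downarrow\tau$;*

(H₃) $P_{12}(\tau)>0$.

*Then one of the following holds.*

(I) *No constraint is active on some interval $(\tau_0,\tau)$.*

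(II) *On some interval $(\tau_0,\tau)$, the set $K_1\cup K_2$ is the union of an infinite sequence of disjoint compact intervals or points $J_1<J_2<\cdots$ tending to $\tau$, with these properties:*

1. *the $J_k$ are alternately components of $K_1$ and of $K_2$;*
2. *of any three consecutive $J_k$, at least one has positive length;*
3. *$x^{(3)}$ jumps at each end point of each $J_k$;*
4. *for small $r$, the number of $J_k$ at distance at least $r$ from $\tau$ lies between $c\log(1/r)$ and $C\log(1/r)$.*

The densities in (H₂) exist because $\mu=Qd\,dt$ just to the right of $\tau$, by (3). Hypothesis (H₃) says that the two faces enclose an obtuse angle in the metric $H$.

*Proof.* Suppose that (I) fails, say because $K_1$ accumulates at $\tau$ from the left. Below, $\{i,j\}=\{1,2\}$.

*Step 1: estimates near $\tau$.* By (Z), $w_1^{(3)}$ has no jump at $\tau$. Hence
$$P_{11}\mu_1(\{\tau\})+P_{12}\mu_2(\{\tau\})=0,$$
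and (H₃) shows that both atoms vanish. So $\xi$ and $d$ are continuous at $\tau$, and $w,\dot w,\ddot w,w^{(3)}$ all tend to zero there.

By (H₂), the vector $Q(\tau)d(\tau)$ is positive. So is $d(\tau)$, because $P(\tau)$ has positive entries. Dividing $g^i$ by $d_i(\tau)$, we may assume $d(\tau)=(1,1)^T$. Positivity of $Q(\tau)d(\tau)$ then means $P_{12}(\tau)<P_{ii}(\tau)$ for $i=1,2$. Thus, for some $\gamma>0$ and some $\tau_0<\tau$, we have on $[\tau_0,\tau]$
$$0.9\le d_i\le1.1,\qquad \gamma\le P_{12}<P_{ii},\qquad \frac{P_{12}}{P_{ii}}d_i-d_j\le-\gamma,\tag{8}$$
and $\sigma_i\ge\gamma$ almost everywhere. On an open subinterval where only constraint $i$ is active, $\mu_i=(d_i/P_{ii})\,dt$. There (8) gives
$$D^4w_j\le-\gamma\,dt.\tag{9}$$

Apply (7) with $\zeta=1$ on $[\alpha,\tau]$, and use $\|\dot w\|_{L^2}\le(\tau-\alpha)\|\ddot w\|_{L^2}$. If $\tau_0$ is close enough to $\tau$, then for $\tau_0\le\alpha<\tau$
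$$E(\alpha,\tau)\le C\big(|w(\alpha)|\,|w^{(3)}(\alpha)|+|\dot w(\alpha)|\,|\ddot w(\alpha)|\big).\tag{10}$$
If $\alpha\in K_1\cap K_2$, this forces $w=0$ on $[\alpha,\tau]$, contrary to (H₁). So $K_1$ and $K_2$ are disjoint on $[\tau_0,\tau)$, and Lemma 3 yields
$$E(\alpha,\tau)\ge c(\tau-\alpha)^5.\tag{11}$$

*Step 2: infinite alternation.* By (3), (6) and (8), every gap of $K_i$ in $[\tau_0,\tau]$ has positive $\mu_j$-measure. Hence two points of $K_i$ with no point of $K_j$ between them lie in one component of $K_i$. The sets $K_1,K_2$ are a positive distance apart on each compact part of $[\tau_0,\tau)$. The components of their union in $[\tau_0,\tau)$ therefore form a locally finite alternating sequence $J_1<J_2<\cdots$.

Suppose there is a last one, contained in $K_i$, with right end $\beta$. If $\beta<\tau$, then $(\beta,\tau)$ is a gap of $K_i$ of zero $\mu_j$-measure, which is impossible. If $\beta=\tau$, then (9) holds just to the left of $\tau$. Since $w_j$ and its first three derivatives vanish at $\tau$, it follows that $w_j<0$ there, which is also impossible.

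So the sequence is infinite and tends to $\tau$. In the remaining steps we take $k\ge3$, and at the end we discard the initial terms.

*Step 3: jumps.* If $J_k\subset K_i$ is a point, it carries all the $\mu_i$-measure of the surrounding gap of $K_j$, so it is an atom.

If $J_k\subset K_i$ has positive length and right end $\beta$, then $w_i,\dot w_i,\ddot w_i$ vanish at $\beta$ and $w_i^{(3)}(\beta-)=0$. Just after $\beta$ we have $w_i>0$ and $w_i^{(4)}=-d_i<0$. This requires $w_i^{(3)}(\beta+)>0$, so $\beta$ is an atom of $\mu_i$. The left end is treated in the same way. Property 3 now follows from (2).

*Step 4: positive lengths.* Suppose that $J_{k-1},J_k,J_{k+1}$ are the points $t_k-\ell_-,\ t_k,\ t_k+\ell_+$, with $t_k\in K_i$. Put $h=\ell_-+\ell_+$ and $\nu=\mu_i(\{t_k\})$.

On the gap $(\alpha,\beta)=(t_k-\ell_-,t_k+\ell_+)$ of $K_j$, use (5) with $q=(t-\alpha)(\beta-t)$. The right side is $h(\ddot w_j(\alpha)+\ddot w_j(\beta))\ge0$. Since $q\le h^2/4$ and $\int q=h^3/6$, we get
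$$P_{12}(t_k)\,\nu\ge0.6\,h.\tag{12}$$

Next let $(t_k,t_k+l)$ be the gap of $K_i$ starting at $t_k$, and use
$$q(t_k+s)=(1-s/l)^2(1-s/\ell_+).$$
This polynomial vanishes at the only point of $K_j$ in the gap. Also $q(t_k)=1$ and $\dot q(t_k)<0$. So (5) gives
$$w_i^{(3)}(t_k+)\le\int q\,d_i\,dt\le\frac{1.1\,l}{3}-\frac{0.9\,l^2}{12\,\ell_+}\le\frac{1.21}{2.7}\,\ell_+<0.45\,\ell_+ .$$
By symmetry, $-w_i^{(3)}(t_k-)<0.45\,\ell_-$. Adding the two gives $P_{ii}(t_k)\nu<0.45\,h$. This contradicts (12), because $P_{12}<P_{ii}$. Property 2 follows.

*Step 5: lower bound in property 4.* Write $J_k=[\tau-u_k,\tau-v_k]\subset K_i$ and $M(s)=(\mu_1+\mu_2)([\tau-s,\tau))$. Taylor's formula at $\tau$ reads
$$6\,w(t)=\int_{(t,\tau)}(s-t)^3\,D^4w(s).\tag{13}$$
All entries of $P$ are at least $\gamma$, so (13) implies
$$M(s/2)\le Cs\qquad\text{whenever }\tau-s\in K_1\cup K_2.\tag{14}$$

We claim that $v_{k-1}\le Cu_k$, and may assume $u_k\le v_{k-1}/2$. The gap $(\alpha,\beta)=(\tau-v_{k-1},\tau-u_{k+1})$ of $K_j$ then has length at least $v_{k-1}/2$. For $q=(t-\alpha)(\beta-t)^2$ the right side of (5) is nonnegative, and $q\le v_{k-1}u_k^2$ on $J_k$. Hence
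$$c\,v_{k-1}^4\le v_{k-1}u_k^2\,M(v_{k-1}/2)\le Cv_{k-1}^2u_k^2,$$
which proves the claim.

We also claim that $u_k\le Cv_k$, and may assume $u_k\ge2v_k$. Then $\tau-2v_k\in J_k$, so $M(v_k)\le Cv_k$ by (14). Now (9) and (13) give
$$0\le6\,w_j(\tau-u_k)\le Cu_k^3v_k-\gamma(u_k-v_k)^4/4,$$
which proves the claim. Thus $v_{k-1}\le Cv_k$, and the lower bound follows.

*Step 6: upper bound in property 4.* Let $\ell=u_k-v_{k+11}$, and divide $J_k,\dots,J_{k+11}$ into three consecutive groups of four. Each group contains two zeros $z<z'$ of each $w_i$. Integration by parts gives
$$\int_z^{z'}(t-z)(z'-t)\,w_i^{(3)}\,dt=0 .$$
So $w_i^{(3)}$ takes both a nonnegative and a nonpositive value in the convex hull of each group.

By (3) and (8), $w_i^{(3)}+2t$ is nondecreasing. Hence $|w_i^{(3)}|\le2\ell$ on the hull of the middle group. Each of $\ddot w_i,\dot w_i,w_i$ has a zero in that hull, so they are bounded there by $2\ell^2,2\ell^3,2\ell^4$ respectively.

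For $\alpha$ in that hull, (10) and (11) give $\ell\ge c(\tau-\alpha)\ge c\,v_{k+11}$. Thus $v_{k-1}\ge(1+c)v_{k+11}$, and the upper bound follows. □

## 5. An example that is stable under perturbation

Let $n=m=2$, $I=[-R,R]$ and $e=(1,1)^T$. For $|\kappa|<1$ put
$$F_\kappa=\tfrac12\ddot x^TQ_\kappa\ddot x+x_1+x_2,\qquad Q_\kappa=\begin{pmatrix}1&-\kappa\\-\kappa&1\end{pmatrix}.$$
We consider

$$\text{(EP)}\qquad\text{Minimize }\Big(\int_I(F_{\kappa_1}+\varphi^1)\,dt,\ \dots,\ \int_I(F_{\kappa_p}+\varphi^p)\,dt\Big)$$
$$\text{subject to }x\in X,\qquad -x_1-1+\psi^1(t,x)\le0,\qquad -x_2-2+\psi^2(t,x)\le0 .$$

Here $\varphi^i(t,x,\dot x,\ddot x)$ and $\psi^j(t,x)$ are smooth. The perturbation is said to have *size at most $\delta$* if the partial derivatives of the $\varphi^i$ of orders $0$ to $3$, and those of the $\psi^j$ of orders $0$ to $4$, are everywhere bounded by $\delta$.

**Theorem 2 (Infinitely many boundary arcs).** *For each $\bar\kappa\in(0,1)$ there is $R_0$ with the following property. Let $R\ge R_0$, $p\ge1$ and $\kappa_1,\dots,\kappa_p\in(0,\bar\kappa]$. Then there is $\delta>0$ such that, for every perturbation of size at most $\delta$:*

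(a) *(EP) satisfies (A₁), (A₂) and has efficient solutions;*

(b) *every efficient solution satisfies alternative (II) of Theorem 1 at some time $\tau$, and so has infinitely many boundary arcs;*

(c) *if $\lambda\ge0$ and a finite measure $\mu$ on $(a,b)$, not both zero, satisfy (1) at an efficient solution, then $\mu$ has infinitely many atoms.*

*Proof.* (a) Hypotheses (A₁) and (A₂) hold for small $\delta$, and $x=0$ is feasible. Any positively weighted sum of the objectives is coercive and weakly lower semicontinuous on $W_0^{2,2}$. So it attains its minimum under the constraints.

The derivatives $F_x$, $F_{\dot x}$ are bounded, and $F_{\ddot x}$ is an invertible linear function of $\ddot x$ plus a bounded term. The derivation of (1) is therefore valid in $W_0^{2,2}$. It shows that $F_{\ddot x}$ is Lipschitz along the minimizer, so $\ddot x$ is bounded. The minimizer thus belongs to $X$ and is efficient.

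(b) Let $x$ be efficient. Take $\lambda,\mu$ from Lemma 1 and put $\kappa=\sum\lambda_i\kappa_i$. Assume $R\ge2$ and $\delta\le1/R$.

*Step 1: an energy bound independent of $R$.* Put $z=x+(1,2)^T$, so that $z_j\ge-\delta$. Let $0\le\chi\le1$ be a cutoff of fixed shape, equal to $1$ near $\pm R$ and to $0$ on $[-R+1,R-1]$. The arc $\hat x$ defined by
$$\hat x+(1,2)^T=\big(\chi+(1-\chi)/R\big)(1,2)^T$$
is feasible. Each $\Phi^i(\hat x)+6R$ is bounded by an absolute constant.

Efficiency gives $\Phi^i(x)\le\Phi^i(\hat x)$ for some $i$. Since $x_1+x_2=z_1+z_2-3$, it follows that
$$\int_I\big(|\ddot x|^2+|z_1|+|z_2|\big)dt\le C_1,\tag{15}$$
where $C_1$ depends only on $\bar\kappa$.

*Step 2: the coefficients in (3).* In this step constants may depend on $R$ and $\bar\kappa$, but not on $x$, $\lambda$ or the perturbation.

By (15), $x$ and $\dot x$ are uniformly bounded, so the contact sets lie in a fixed compact subinterval of $(-R,R)$. Test (1) with a fixed function equal to $e$ on that subinterval. This bounds the total mass of $\mu$, and hence the variation of $Z=DF_{\ddot x}-F_{\dot x}$.

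So $F_{\ddot x}$ differs from the affine function $F_{\ddot x}(-R)+Z(-R)(t+R)$ by a uniformly bounded function. By (15) it is also uniformly bounded in $L^2$. Therefore $F_{\ddot x}$ and $Z$ are uniformly bounded. The same then holds for $\ddot x$ and, by (4), for $x^{(3)}$.

The formulas in the proof of Lemma 1 now give, uniformly on $I$,
$$P=\frac1{1-\kappa^2}\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}+O(\delta),\qquad \dot P=O(\delta),\qquad d=\frac{e}{1-\kappa}+O(\delta).\tag{16}$$
In particular, $Qd$ and $\sigma$ both equal $e+O(\delta)$.

*Step 3: the solution runs along the edge.* For small $\delta$, (15) gives $E(-R,R)\le C_1+1$. By (16), Lemma 3 applies with an $L$ that depends only on $\bar\kappa$. Choose $R_0$ so that
$$(C_1+1)/\lfloor R_0/2\rfloor\le E_0 .$$
Then some subinterval of length $4$ has energy at most $E_0$, and $w$ vanishes on its middle half. Let $[\tau,\tau']$ be the component of $K_1\cap K_2$ containing that half. By (16), hypotheses (H₁)–(H₃) hold once $\delta$ is also small in terms of $\min_i\kappa_i$.

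*Step 4: alternative (I) is impossible.* Suppose that (I) holds. If some contact precedes $\tau$, let $\alpha$ be the last one. Then $(\alpha,\tau)$ is a gap of some $K_j$ on which $w_j^{(4)}=-d_j<0$. This contradicts (6).

So there is no contact before $\tau$. Put $\ell=\tau+R$. We have $w^{(4)}=-d$ on $(-R,\tau)$, and $w,\dot w,\ddot w$ vanish at $\tau$. Eliminating $w^{(3)}(\tau-)$ from Taylor's formulas for $w(-R)$ and $\dot w(-R)$ gives
$$w_j(-R)+\frac{\ell}{3}\dot w_j(-R)=\frac16\int_0^\ell s(\ell-s)^2\,d_j(\tau-s)\,ds,\qquad j=1,2 .$$
The left sides are $1+O(\delta)$ and $2+O(\delta)$. By (16), the right sides have ratio $1+O(\delta)$. This is a contradiction for small $\delta$, so (II) holds.

(c) If $\lambda=0$, then (1) gives $\mu=0$, because $g_x$ is invertible. So $\lambda\ne0$, and (2) follows from (1) as before. Each of the infinitely many jumps of $x^{(3)}$ is then an atom of $\mu$. □

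The sign condition in Theorem 2 is sharp, and the change of behaviour can occur within a single efficient set. For $|\kappa|<1$, let $x^\kappa$ be the unique minimizer of $\int_IF_\kappa\,dt$ under the unperturbed constraints. It exists by the argument for (a).

**Corollary 1.** *Let $R\ge R_0$, $p=2$, $\kappa_1=-\bar\kappa$ and $\kappa_2=\bar\kappa$, with no perturbation. The efficient solutions of (EP) are the distinct arcs $x^\kappa$, $|\kappa|\le\bar\kappa$. For $\kappa\le0$ the arc $x^\kappa$ has at most four junction times. For $\kappa>0$ it has infinitely many boundary arcs.*

*Proof.* By Lemma 1 and convexity, every efficient solution minimizes a weighted sum. Conversely, the unique minimizer of a weighted sum is efficient. The arcs are distinct because their fourth derivatives equal $-e/(1-\kappa)$ near $-R$.

If $\kappa\le0$, then $P_{12}\le0$ and $d_j>0$, so (6) shows that $K_j$ has no gaps. Each $K_j$ is then connected or empty. For $\kappa>0$, apply Theorem 2 with $p=1$. □

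## 6. Wolfe type duality

We enlarge the Wolfe type dual of [9] by allowing the multiplier $y$ to be any finite vector measure on $(a,b)$:

$$\text{(WD)}\qquad\text{Maximize }\Big(\Phi^i(u)+\int g(t,u)^T\,dy\Big)_{i=1,\dots,p}$$
subject to
$$u\in X,\qquad \lambda^Tf_x-D(\lambda^Tf_{\dot x})+D^2(\lambda^Tf_{\ddot x})+g_x^Ty=0\ \text{ along }u,$$
$$y\ge0,\qquad\lambda>0,\qquad\textstyle\sum\lambda_i=1 .$$

The unperturbed problem (EP) is convex and $x=0$ is strictly feasible. In particular, the invexity hypothesis of the weak duality theorem of [9] holds with $\eta=x-u$.

**Theorem 3 (Strong duality needs infinitely many atoms).** *Let (EP) be as in Theorem 2, with no perturbation.*

(a) *If $\bar x$ minimizes a positively weighted sum of the objectives, then some feasible point of (WD) has the same objective vector as $\bar x$.*

(b) *If $\bar x$ is any efficient solution, and a feasible point $(u,\lambda,y)$ of (WD) has the same objective vector, then $u=\bar x$ and $y$ has infinitely many atoms.*

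*Proof.* (a) Normalize the weights $\lambda$ and apply Lemma 1 to the single objective $\lambda^T\Phi$. The point $(\bar x,\lambda,\mu)$ is feasible for (WD), and $\int g^Td\mu=0$.

(b) The functional $\mathcal L(v)=\lambda^T\Phi(v)+\int g(t,v)^Tdy$ is strictly convex on $W_0^{2,2}$ and stationary at $u$. So $u$ is its unique minimizer. Equality of the objective vectors and feasibility of $\bar x$ give
$$\mathcal L(u)=\lambda^T\Phi(\bar x)\ge\mathcal L(\bar x).$$
Hence $u=\bar x$, and Theorem 2(c) applies to $(\lambda,y)$. □

## 7. Problems with one constraint

**Theorem 4 (Finitely many junction times).** *Let the data of (VP) be real analytic and satisfy (A₁), (A₂), and let $x$ be efficient. Then junction times can accumulate only at times when at least two constraints are active.*

*In particular, if $m=1$, there are finitely many junction times and $x$ is piecewise analytic. The multiplier $\mu$ is then the sum of a piecewise analytic density and finitely many atoms.*

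*Proof.* Consider a time, taken to be $0$, at which exactly one constraint is active, and drop the index of that constraint. Suppose that $K$ accumulates at $0$ from the right. We show that $K$ contains an interval $[0,t]$ with $t>0$. Together with the same statement in reversed time, this proves the first assertion.

Put
$$M(t)=\mu((0,t]),\qquad A(t)=\int_{(0,t]}(t-s)^3\,d\mu(s).$$
Let $\xi^0$ be the jet of the analytic solution of $x^{(4)}=G$ with $\xi^0(0)=\xi(0+)$. The function $d^0(t)=\Delta(t,\xi^0(t))$ is analytic near $0$. By (2) and Gronwall's inequality, for small $t>0$,
$$|d(t)-d^0(t)|\le C|\xi(t)-\xi^0(t)|\le CM(t).\tag{17}$$
We have $P(0)>0$ and $\int_0^t(t-s)^3M(s)\,ds\le tA(t)/4$. So (Z), (3) and Taylor's formula give, for small $t>0$,
$$6\,w(t)\ge cA(t)-\int_0^t(t-s)^3d^0(s)\,ds.\tag{18}$$
Since $d^0$ is analytic, there are two cases.

*Case 1: $d^0\le0$ just to the right of $0$.* At a small contact time $t>0$, (18) forces both $\mu$ and $d^0$ to vanish on $(0,t)$. By (17) and (3), $D^4w=0$ there. Hence $w=0$ on $[0,t]$.

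*Case 2: $ct^k\le d^0(t)\le Ct^k$ for small $t>0$ and some integer $k\ge0$.* For small $\beta\in K$, $\beta>0$, (18) gives $A(\beta)\le C\beta^{k+4}$, and so
$$M(\beta/2)\le C\beta^{k+1}.\tag{19}$$

Let $(\alpha,\beta)$ be a gap with $0<\alpha<\beta$ and $\beta$ small, and put $\omega=(t-\alpha)^2(\beta-t)^2$. By (6), $\int_\alpha^\beta\omega\,d\,dt<0$. The function $M$ equals $M(\alpha)$ on the gap, and at least half of the integral of $\omega$ comes from $t\ge\beta/2$. So (17) gives
$$\beta^k\le CM(\alpha).\tag{20}$$

By (19) and (20), every such gap has $\alpha>\beta/2$ once $\beta$ is small enough. Consequently $K$ meets $[2t,4t]$ for all small $t>0$, and (19) gives $M(t)\le Ct^{k+1}$ for all small $t>0$. Now (20) reads $\beta^k\le C\beta^{k+1}$, which excludes all gaps near $0$. Hence $K$ contains an interval $[0,t]$.

Finally let $m=1$. The junction times form a compact set with no accumulation point, so there are finitely many. Between consecutive ones, either $\mu=0$ or $\mu=(\Delta/P)\,dt$. In both cases (2) is an analytic differential equation. Since $\xi$ has one-sided limits, the solution is analytic up to the ends of each piece, and so is the density of $\mu$. □

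**Remark.** Analyticity is needed in Theorem 4. Let $\theta\ge0$ be smooth and positive at $a$ and $b$. Then $x=0$ minimizes $\int\ddot x^2dt$ subject to $x\le\theta(t)$, and its contact set $\{\theta=0\}$ can be any compact subset of $(a,b)$.

## REFERENCES

1. L. D. Berkovitz and H. Pollard, *A non-classical variational problem arising from an optimal filter problem*, Arch. Rational Mech. Anal. **26** (1967), 281–304.
2. F. Bernis, *Compactness of the support in convex and non-convex fourth order elasticity problems*, Nonlinear Anal. **6** (1982), 1221–1243.
3. J. F. Bonnans and A. Hermant, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire **26** (2009), 561–598.
4. A. Dmitruk and I. Samylovskiy, *On the relation between two approaches to necessary optimality conditions in problems with state constraints*, arXiv:1705.03930 (2017).
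5. A. Ya. Dubovitskii and A. A. Milyutin, *Extremum problems in the presence of restrictions*, USSR Comput. Math. Math. Phys. **5** (3) (1965), 1–80.
6. W. W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim. **17** (1979), 321–338.
7. R. F. Hartl, S. P. Sethi and R. G. Vickson, *A survey of the maximum principles for optimal control problems with state constraints*, SIAM Review **37** (1995), 181–218.
8. A. Hermant, *Homotopy algorithm for optimal control problems with a second-order state constraint*, Appl. Math. Optim. **61** (2010), 85–127.
9. I. Husain, A. Ahmed and R. G. Mattoo, *Optimality criteria and duality for multiobjective variational problems involving higher order derivatives*, J. Appl. Math. & Informatics **27** (2009), 123–137.
10. D. H. Jacobson, M. M. Lele and J. L. Speyer, *New necessary conditions of optimality for control problems with state-variable inequality constraints*, J. Math. Anal. Appl. **35** (1971), 255–284.
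11. A. A. Milyutin, *On a certain family of optimal control problems with phase constraint*, J. Math. Sci. **100** (2000), 2564–2571.
12. B. Mond and M. A. Hanson, *Duality for variational problems*, J. Math. Anal. Appl. **18** (1967), 355–364.
13. H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl. **31** (1980), 85–99.
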